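\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{axiom}[theorem]{Axiom}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Strategy-Proof Compromise on Single-Dipped Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the choice of a set of locations on a finite line when agents have single-dipped preferences and may report any responsive ranking of sets. For arbitrary nonempty sets, we characterize the unanimous strategy-proof rules without assuming top-selection. Committees vote on the two endpoints. When both endpoints are elected, the pair may be replaced by a compromise set, through a vote in which every pivotal agent has a veto. Each connected family of coalitions that elects the pair has at most one compromise. The same structure, with a generalized median as the default, characterizes the unanimous strategy-proof rules for $k$ facilities that may share sites. It also characterizes the strategy-proof rules for $k$ distinct sites that are efficient under responsive dominance. By complementation, this last result covers elections of a fixed number of candidates under single-peaked preferences.
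\end{abstract}

\section{Introduction}\label{sec:intro}

A community must decide where along a road to put a waste plant. Each resident has a worst site and likes a site better as it moves away from that one, so preferences are \emph{single-dipped}. If one site is to be chosen, incentives leave no room for compromise: a unanimous strategy-proof rule always picks an end of the road (\citealp{barbera2012,manjunath2014}).

\citet{basu2026} ask what happens when the outcome is a \emph{set} of sites, such as a shortlist, and sets are compared responsively. They impose \emph{top-selection}, under which each chosen site must be someone's favorite. This leaves the three outcomes $\{x_1\}$, $\{x_1,x_m\}$ and $\{x_m\}$, where $x_1$ and $x_m$ are the endpoints, and they show that strategy-proofness then amounts to voting by committees. They leave open whether an endpoint restriction can be derived for set-valued rules, and whether strategy-proofness can determine the objects that are put to a vote.

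We answer both questions for unanimous rules, in the model where an agent may hold, and report, any responsive ranking of sets that extends a single-dipped preference. The endpoint restriction fails. Suppose two residents live at opposite ends of the road. Both may prefer a site $x$ in the middle to the shortlist $\{x_1,x_m\}$, which exposes each of them to her worst site. Consider the rule that picks the common favorite when there is one, and otherwise picks $\{x\}$ if both prefer it to $\{x_1,x_m\}$ and picks $\{x_1,x_m\}$ if not. This rule is unanimous and strategy-proof.

Our main result (Theorem~\ref{thm:main}) shows that every failure of the endpoint restriction is of this kind, for any number of agents and sites. A unanimous strategy-proof rule first computes a default by voting by committees. The coalitions at which the default is $\{x_1,x_m\}$ fall into connected families, which we call \emph{plateaus}. Each plateau carries at most one compromise set, fixed in advance. A second vote decides between the default and the compromise, and every agent who can move society off the plateau has a veto in that vote. Conversely, all these rules are unanimous and strategy-proof. An anonymous rule is described by two thresholds and at most one set, which is adopted by unanimous consent (Corollary~\ref{cor:anon}).

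The theorem also covers the location of $k$ public bads. There the default packs the facilities at the two ends, and a generalized median decides how many go to each end. When facilities may share a site, unanimity and strategy-proofness again characterize the class. When the sites must be distinct, we strengthen unanimity to efficiency under responsive dominance, the efficiency notion of \citet{basu2026}. A compromise then moves exactly two facilities, the innermost one at each end. Choosing $k$ sites for a bad is the same as choosing $m-k$ sites to spare. This case therefore gives a version of the theorem of \citet{moulin1980} for electing several candidates under single-peaked preferences, without assuming that the winners are adjacent or that only peaks matter.

Two further consequences follow. Outside a few exceptional cases, which we list, Pareto efficiency with respect to the reported rankings forces a strategy-proof rule to select some agent's best outcome by a max--min formula (Proposition~\ref{prop:pareto}). Also, individual and group strategy-proofness, which coincide for a single public bad, come apart, although the anonymous rules in our class satisfy both (Proposition~\ref{prop:gsp}).

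\paragraph{Related literature.} The closest work is \citet{basu2026}. Their voting-by-committees rules, which take the form introduced by \citet{barbera1991}, are our rules with no compromise. Their rules take rankings of sites as input. Letting agents report rankings of sets follows \citet{bds2001}, \citet{benoit2002} and \citet{ozyurt2008}, who obtain dictatorship and related negative results when the rankings of alternatives are unrestricted. \citet{karmokar2026} extend that approach to random rules and survey the literature, including work on single-peaked expected-utility preferences such as \citet{rodriguez2025}.

For several public bads on a segment, \citet{lahiri2019} show that strategy-proof and Pareto optimal rules select only boundary locations, when preferences are the lexmin extensions of Euclidean single-dipped preferences. For two agents and two bads with lexmin preferences, \citet{zhang} characterizes the anonymous, unanimous and strategy-proof rules and finds that interior locations can occur. That possibility is thus known in a special case. Our contribution is a complete description, on the full responsive domain over a finite line, for any number of agents and facilities and without anonymity. On the single-peaked side, \citet{klaus2020} and \citet{bhattacharya2024} obtain generalized medians when outcomes are intervals. \citet{farace2026} describes the strategy-proof lotteries on a class of domains that includes the single-dipped one. His rules use only rankings of alternatives, whereas a compromise needs information that such rankings do not contain.

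Two ideas in the proof have earlier sources. A single compromise, accepted or refused, resembles the posted prices of \citet{hagerty1987} and the prespecified trades of \citet{bj1995}. The use of two preferences that begin with the same outcomes in opposite orders is familiar from the binary restricted domains of \citet{peters2017}.

Section~\ref{sec:model} presents the model and a lemma on negotiation between two sides. Section~\ref{sec:default} derives the default outcome, Section~\ref{sec:compromise} proves the characterization, and Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

There are agents $N=\{1,\ldots,n\}$, with $n\ge2$, and sites $X=\{x_1<\cdots<x_m\}$, with $m\ge3$. We write $[y,z]$ for the set of sites from $y$ to $z$.

\begin{definition}[Single-dipped preference]
A strict linear order $P$ on $X$ with worst site $d(P)$, its \emph{dip}, is \textbf{single-dipped} if $yPz$ whenever $y<z\le d(P)$ or $d(P)\le z<y$.
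\end{definition}

Equivalently, every lower contour set of $P$ is an interval. Let $L$ be the order $x_1Lx_2L\cdots Lx_m$, and let $R$ be its reverse.

We consider three environments. Each has a set $\mathcal A$ of outcomes and a chain $T_0,\ldots,T_k$ of outcomes located at the ends of the line.
\begin{enumerate}
\item[(A)] \textbf{Arbitrary sets.} $\mathcal A=2^X\setminus\{\emptyset\}$. We put $k=2$, $T_0=\{x_1\}$, $T_1=\{x_1,x_m\}$ and $T_2=\{x_m\}$.
\item[(S)] \textbf{Shared sites.} $\mathcal A$ consists of the multisets of $k\ge1$ sites. The outcome $T_j$ has $k-j$ copies of $x_1$ and $j$ copies of $x_m$.
\item[(D)] \textbf{Distinct sites.} $\mathcal A$ consists of the $k$-element subsets of $X$, where $1\le k<m$. The outcome $T_j$ consists of the first $k-j$ sites, its \emph{left block}, and the last $j$ sites, its \emph{right block}. The other sites form its \emph{gap}.
\end{enumerate}

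\begin{definition}[Responsive extension]
An \emph{improvement} under $P$ passes from one outcome to another by replacing one element with a $P$-better site. In (A), an improvement may also add a site that is better than all current elements, or delete the worst element of a set with at least two elements. We write $A\rhd_PB$, and say that $A$ \textbf{dominates} $B$, if a nonempty sequence of improvements leads from $B$ to $A$. The symbol $\unrhd_P$ also allows equality. A \textbf{responsive extension} of $P$ is a strict linear order $\succ$ on $\mathcal A$ that contains $\rhd_P$.
\end{definition}

For sets, these are the responsive extensions and the responsive dominance of \citet{basu2026}. Improvements raise average utility, so $\rhd_P$ is a strict partial order. We use freely the standard fact that any ranking of some of the outcomes that does not contradict $\rhd_P$ is part of a responsive extension of $P$.

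A \textbf{type} is a responsive extension of a single-dipped preference, and $\Omega$ is the set of all types. A type determines the preference that it extends. Extensions of $L$ are \emph{left types}, and extensions of $R$ are \emph{right types}. A \textbf{rule} is a map $f:\Omega^n\to\mathcal A$. A profile is written $\omega=(\succ_1,\ldots,\succ_n)$, and $P_i$ is the preference that $\succ_i$ extends.

\begin{axiom}[Strategy-proofness]
For all $\omega$, $i$ and $\succ_i'$, we have $f(\omega)\succeq_if(\succ_i',\omega_{-i})$.
\end{axiom}

\begin{axiom}[Unanimity]
If all agents rank $A$ first at $\omega$, then $f(\omega)=A$.
\end{axiom}

\begin{axiom}[Efficiency]
A rule is \textbf{dominance efficient} if there are no $\omega$ and $B$ with $B\rhd_{P_i}f(\omega)$ for all $i$. It is \textbf{Pareto efficient} if there are no $\omega$ and $B$ with $B\succ_if(\omega)$ for all $i$.
\end{axiom}

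A rule is \textbf{anonymous} if permuting the reports never changes the outcome. It is \textbf{group-strategy-proof} if no coalition can change its reports and obtain a different outcome that all its members prefer. A \textbf{committee} is a nonempty family of coalitions that is closed under supersets. Its members are called \emph{winning}.

\paragraph{Notation.} Each outcome $A$ has a \textbf{span} $(\alpha(A),\beta(A))$, which locates it relative to the chain.
\begin{itemize}
\item In (A), $T_j$ has span $(j,j)$. For interior $x$, the set $\{x_1,x\}$ has span $(0,1)$ and $\{x,x_m\}$ has span $(1,2)$. Every other set has span $(0,2)$.
\item In (S), $\alpha(A)$ is the number of copies of $x_m$ in $A$, and $k-\beta(A)$ is the number of copies of $x_1$.
\item In (D), $\alpha(A)$ is the length of the longest final segment of $X$ contained in $A$, and $k-\beta(A)$ is the length of the longest initial segment.
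\end{itemize}
In each case $\alpha(A)\le\beta(A)$, and $T_j$ is the only outcome with span $(j,j)$. We say that $A$ \textbf{straddles} $j$ if $\alpha(A)<j<\beta(A)$. Reflecting the line exchanges $L$ with $R$ and $T_j$ with $T_{k-j}$, and it turns the span $(\alpha,\beta)$ into $(k-\beta,k-\alpha)$. Arguments ``by reflection'' use this symmetry.

\begin{lemma}[Spans]\label{lem:span}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For each single-dipped $P$, some $T_p$ dominates all other outcomes, with $p\in\{0,k\}$ in (A) and (S). If $p\le j\le\alpha(A)$ or $\beta(A)\le j\le p$, then $T_j\unrhd_PA$.
\item $A\unrhd_LB$ if and only if $B\unrhd_RA$, and in that case $\alpha(A)\le\alpha(B)$ and $\beta(A)\le\beta(B)$. In particular, an outcome that straddles $j$ is incomparable with $T_j$ under both $\rhd_L$ and $\rhd_R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In (A) and (S), we may assume by reflection that $x_1$ is the best site. In (A), we reach $T_0$ from any set by deleting worst elements until one remains and then replacing it, if necessary, by $x_1$. One improvement leads to $T_1$ from $\{x,x_m\}$ or $\{x_m\}$. In (S), if $j\le\alpha(A)$, we reach $T_j$ by keeping $j$ copies of $x_m$ and moving everything else to $x_1$.

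In (D), the $m-k$ worst sites form an interval, so the $k$ best sites form some $T_p$. Let $\beta(A)\le j\le p$. Then $A$ contains the left block of $T_j$. Among the sites outside that block, the best $p$ are the last $p$, and they lie to the right of the dip. Hence the best $j$ are the last $j$, and $T_j\unrhd_PA$. The other case follows by reflection.

(ii) The improvements under $R$ are the reversed improvements under $L$. An improvement under $L$ never raises $\beta$. Indeed, in (A) there is none from $\{x_1\}$, and one from a pair containing $x_1$ leads to another such pair or to $\{x_1\}$. In (S) it cannot remove a copy of $x_1$, and in (D) it cannot remove a site from an occupied initial segment. By reflection, an improvement under $R$ never lowers $\alpha$, so an improvement under $L$ never raises $\alpha$.
\end{proof}

We call the index $p$ the \textbf{peak} of any type that extends $P$, and write $p_i$ for the peak of agent $i$. Left types have peak $0$ and right types have peak $k$. By part~(i), every type is single-peaked along the chain, and dominance efficiency implies unanimity. Let $\Omega_{\le j}$ and $\Omega_{\ge j}$ be the sets of types with peak at most $j$ and at least $j$.

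The next lemma records two standard consequences of strategy-proofness.

\begin{lemma}\label{lem:basic}
Let $g$ be strategy-proof on a product of sets of types.
\begin{enumerate}[label=(\roman*)]
\item If some agents all replace their reports by the same type $\succ$, the outcome weakly improves according to $\succ$. In particular, an outcome is preserved when an agent switches to a type that ranks it first in the range of $g$.
\item If the range of $g$ lies in $\mathcal B$, then $g$ depends only on how the agents rank $\mathcal B$. If $\mathcal B=\{A,B\}$, the outcome $A$ is preserved when the set of agents who prefer $A$ grows.
\end{enumerate}
\end{lemma}

\begin{proof}
Change the reports one at a time. If a change from $\succ$ to $\succ'$ moves the outcome from $A$ to $B\ne A$, strategy-proofness gives $A\succ B$ and $B\succ'A$. Each statement follows.
\end{proof}

We now consider two opposed groups, each of which can insist on $T_j$. Many outcomes may be better than $T_j$ for both groups, but a strategy-proof procedure can offer only one of them.

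\begin{lemma}[One compromise]\label{lem:one}
Let $0<j<k$, let $N_-$ and $N_+$ be disjoint groups, and let $g$ be strategy-proof on $\Omega_{\le j}^{N_-}\times\Omega_{\ge j}^{N_+}$. Suppose that each group has a type such that the outcome is $T_j$ whenever all its members report that type. Then either $g$ is constant at $T_j$, or its range is $\{T_j,C\}$ for an outcome $C$ that straddles $j$. In the second case, there is a committee such that $C$ is chosen exactly when $\{i:C\succ_iT_j\}$ is winning, and every winning coalition meets both groups.
\end{lemma}

\begin{proof}
Write $T=T_j$. If a group is empty, then $g$ is constant by hypothesis, so assume that neither is.

\emph{Step 1: two agents.} Let $F(\succ,\succ')$ be the outcome when all of $N_-$ report $\succ$ and all of $N_+$ report $\succ'$. By Lemma~\ref{lem:basic}(i), $F$ is a strategy-proof two-agent rule. Each agent can obtain $T$, so both weakly prefer the outcome to $T$. By Lemma~\ref{lem:span}(i), every member of $\mathcal C=\operatorname{range}(F)\setminus\{T\}$ straddles $j$.

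Suppose $\mathcal C\neq\emptyset$, and list it as $C_1,\ldots,C_r$ in the order of some left type. By Lemma~\ref{lem:span}(ii), there are left types $\lambda,\lambda'$ and right types $\rho,\rho'$ that rank the range as follows, from best to worst:
\begin{align*}
\lambda&:\ C_1,\ldots,C_r,T, & \lambda'&:\ C_1,T,C_2,\ldots,C_r,\\
\rho&:\ C_r,\ldots,C_1,T, & \rho'&:\ C_r,T,C_{r-1},\ldots,C_1.
\end{align*}
Take a profile with $F(\succ,\succ')=C_1$. Then $F(\lambda',\succ')=C_1$. Against $\lambda'$, the second agent can therefore obtain $C_1$, and she can obtain nothing besides $C_1$ and $T$. Hence $F(\lambda',\rho)=C_1$, and so $F(\lambda,\rho)=C_1$. The same argument with $\rho'$ gives $F(\lambda,\rho)=C_r$. Thus $|\mathcal C|\le1$.

\emph{Step 2: different reports within a group.} Fix a common report for $N_+$. Let $h$ be the resulting rule for $N_-$, and let $O\ni T$ be its range. When all of $N_-$ report $\succ$, the outcome is the $\succ$-best member of $O$, by Lemma~\ref{lem:basic}(i). So every type in $\Omega_{\le j}$ has its best member of $O$ in $\{T\}\cup\mathcal C$. If $O\cap\mathcal C=\emptyset$, this member is always $T$, and $h$ is constant by Lemma~\ref{lem:basic}(i).

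Otherwise $\mathcal C=\{C\}\subseteq O$. Each $\rhd_L$-maximal member of $O$ is best in $O$ for some left type, so it is $T$ or $C$. These two are incomparable, so both are maximal. Hence there are left types $u$ and $v$ whose rankings of $O$ begin with $T,C$ and with $C,T$, respectively. Take any profile $\omega$ for $N_-$, and let $S$ consist of the agents whose best member of $O$ is $C$. Then $h(u_S,\omega_{-S})=T$, so $h(v_S,\omega_{-S})\in\{T,C\}$. This holds for all reports outside $S$ that rank $T$ first in $O$. Lemma~\ref{lem:basic}(ii) gives the first equality below, and exchanging the roles of $T$ and $C$ gives the second:
\[
h(v_S,\omega_{-S})=h(v_S,u_{-S})=h(\omega_S,u_{-S}).
\]
If the common value is $C$, apply Lemma~\ref{lem:basic}(i) to the first profile to get $h(\omega)=C$. If it is $T$, apply it to the last profile to get $h(\omega)=T$.

So $g$ takes values in $\{T\}\cup\mathcal C$ whenever the members of $N_+$ report alike. Now fix arbitrary reports for $N_-$, and repeat the argument for $N_+$ with right types. This shows that the range of $g$ is $\{T\}\cup\mathcal C$.

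Finally, every agent can rank $C$ and $T$ either way, so Lemma~\ref{lem:basic}(ii) gives the committee. Since each group can force $T$, no winning coalition is contained in the other group.
\end{proof}

\section{The default outcome}\label{sec:default}

This section extracts a generalized median from the rule and shows that the hypothesis of Lemma~\ref{lem:one} holds around it. Until Theorem~\ref{thm:main}, $f$ is a strategy-proof rule that is unanimous in (A) and (S), and dominance efficient in (D).

\begin{definition}[Generalized median]
A \textbf{phantom function} is a map $\varphi:2^N\to\{0,\ldots,k\}$ that is nondecreasing under inclusion, with $\varphi(\emptyset)=0$ and $\varphi(N)=k$. At a profile $\omega$, let $N_{\ge t}=\{i:p_i\ge t\}$ and $N_{>t}=\{i:p_i>t\}$. The \textbf{median} is
\[
\mu(\omega)=\max\{t:\varphi(N_{\ge t})\ge t\},
\]
and $T_{\mu(\omega)}$ is the \textbf{default}.
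\end{definition}

These are the rules of \citet{moulin1980}. Since $\varphi(N_{\ge t})-t$ is decreasing in $t$,
\begin{equation}\label{eq:median}
\mu(\omega)=j\iff\varphi(N_{>j})\le j\le\varphi(N_{\ge j}).
\end{equation}
If the agents in $S$ have peak $k$ and the others have peak $0$, then $\mu(\omega)=\varphi(S)$. Reflection replaces $\varphi(S)$ by $k-\varphi(N\setminus S)$.

\begin{proposition}[Default]\label{prop:default}
There is a phantom function with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\mu(\omega)\in\{0,k\}$, then $f(\omega)=T_{\mu(\omega)}$.
\item For $0<j<k$, there are types $w^-\in\Omega_{\le j}$ and $w^+\in\Omega_{\ge j}$ such that $f(\omega)=T_j$ whenever $\mu(\omega)=j$ and either all agents with peak below $j$ report $w^-$, or all agents with peak above $j$ report $w^+$.
\end{enumerate}
\end{proposition}

\subsection{Arbitrary sets and shared sites}

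\begin{proof}[Proof of Proposition~\ref{prop:default} in (A) and (S)]
Under the single-dipped order $x_1,x_m,x_{m-1},\ldots,x_2$, an improvement from an outcome in the chain stays in the chain. So some type $U$ begins with $T_0,T_1,\ldots,T_k$. By reflection, some type $V$ begins with $T_k,\ldots,T_1,T_0$.

Fix $S$, and let the agents outside $S$ report any types with peak $0$. If $S$ reports $U$, unanimity gives $T_0$. If $S$ reports $V$, the outcome is therefore in the chain, by Lemma~\ref{lem:basic}(i). All types with peak $0$ rank the chain alike, so by Lemma~\ref{lem:basic}(ii) this outcome equals
\[
f(V_S,U_{-S})=:T_{\varphi(S)}.
\]
By reflection, the outcome is also $T_{\varphi(S)}$ when the agents outside $S$ report $U$ and those in $S$ report any types with peak $k$. Unanimity gives $\varphi(\emptyset)=0$ and $\varphi(N)=k$. The function $\varphi$ is nondecreasing, since otherwise an agent of type $U$ would gain by reporting $V$. This proves (ii) with $w^-=U$ and $w^+=V$.

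If $\varphi(S)=0$, the agents outside $S$ obtain their best outcome by reporting $U$, and it is preserved when they switch to any types with peak $0$. Together with its reflection, this proves (i).
\end{proof}

\subsection{Distinct sites}

In (D), every index is a possible peak, and in general no type has the whole chain at the top. We work with consecutive members of the chain instead. For $1\le t\le k$, let $a_t=x_{k-t+1}$ and $b_t=x_{m-t+1}$, so that $T_t$ arises from $T_{t-1}$ by replacing $a_t$ with $b_t$.

\begin{lemma}[Adjacent types]\label{lem:adjacent}
In (D), for $1\le t\le k$, there are types $u_t$ and $v_t$ such that:
\begin{enumerate}[label=(\roman*)]
\item $u_t$ begins with $T_{t-1},T_t$, and $v_t$ begins with $T_t,T_{t-1}$; for each of them, the second outcome dominates all later ones;
\item if some agents switch from $u_t$ to $v_t$, the outcome of $f$ either stays the same or has $a_t$ replaced by $b_t$.
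\end{enumerate}
\end{lemma}

\begin{proof}
Take a single-dipped order that begins with the $k-1$ sites of $T_{t-1}\cap T_t$, followed by $a_t$ and $b_t$. Exchanging $a_t$ and $b_t$ gives another single-dipped order. Assign decreasing powers of $3$ to the sites in this order, except that $a_t$ and $b_t$ receive the same power. Two distinct outcomes have the same sum only if they differ by exchanging $a_t$ and $b_t$. Rank the outcomes by their sums, breaking ties toward $a_t$ for $u_t$ and toward $b_t$ for $v_t$.

For each type, the second outcome consists of the sites ranked $1,\ldots,k-1,k+1$, which gives (i). The two types disagree only on tied pairs, so strategy-proofness gives (ii) for a single switch. Once $a_t$ has been replaced by $b_t$, later switches have no effect.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:default} in (D)]
Let $\mathcal W_t$ be the family of coalitions $S$ such that the outcome is $T_t$ when $S$ reports $v_t$ and the others report $u_t$.

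\emph{Step 1: two adjacent peaks.} Let the agents in $S$ have peak $t$ and the others have peak $t-1$. We claim that the outcome is $T_t$ if $S\in\mathcal W_t$, and $T_{t-1}$ otherwise. If $S$ reports $u_t$, unanimity gives $T_{t-1}$. If $S$ reports $v_t$, the outcome is therefore $T_{t-1}$ or $T_t$, and by Lemma~\ref{lem:basic}(ii) it is the same as when the others report $u_t$. If $S\in\mathcal W_t$, it is $T_t$, and it is preserved when $S$ returns to its original reports. The case $S\notin\mathcal W_t$ follows by reflection. By unanimity and Lemma~\ref{lem:basic}(ii), $\mathcal W_t$ is a committee that does not contain $\emptyset$.

\emph{Step 2: the committees are nested.} Suppose that $t\ge2$ and $S\in\mathcal W_t\setminus\mathcal W_{t-1}$. Let $B$ be the outcome when $S$ reports $v_t$ and the others report $u_{t-1}$. For every agent, $T_{t-1}$ dominates all outcomes outside $\{T_{t-2},T_{t-1},T_t\}$. By dominance efficiency, $B$ is one of these three.

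If $S$ reported $u_t$ instead, Step~1 would give $T_{t-2}$, which omits $b_{t-1}$. By Lemma~\ref{lem:adjacent}(ii), $B$ omits $b_{t-1}$ as well, so $B=T_{t-2}$. If the agents outside $S$ reported $v_{t-1}$ instead, Step~1 would give $T_t$, which omits $a_t$. So $B$ omits $a_t$, although $a_t\in T_{t-2}$. This contradiction shows that $\mathcal W_t\subseteq\mathcal W_{t-1}$. Thus $\varphi(S)=|\{t:S\in\mathcal W_t\}|$ is a phantom function, and $\varphi(S)\ge t$ if and only if $S\in\mathcal W_t$.

\emph{Step 3: all peaks on one side.} We show by induction on $j$ that the outcome is $T_j$ if all peaks are at most $j$ and the set $S$ of agents with peak $j$ satisfies $\varphi(S)\ge j$. For $j=0$ this is unanimity. Let $j\ge1$. If $S$ reports $u_j$, the induction hypothesis gives $T_{j-1}$, for all reports of the others with peaks below $j$. If $S$ reports $v_j$, the outcome is therefore $T_{j-1}$ or $T_j$. The others all prefer $T_{j-1}$ to $T_j$, so the outcome is the same as when they report $u_j$, namely $T_j$. It is preserved when $S$ returns to its original reports.

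By \eqref{eq:median} and reflection, $f(\omega)=T_j$ whenever $\mu(\omega)=j$ and either no peak is above $j$ or no peak is below $j$. This proves (i). It also proves (ii), with any types of peak $j$ as $w^-$ and $w^+$.
\end{proof}

\section{Set-valued choice with compromises}\label{sec:compromise}

Fix the phantom function of Proposition~\ref{prop:default}, and let $0<j<k$. Take a partition of $N$ into groups $N_-,N_0,N_+$, possibly empty, with
\[
\varphi(N_+)\le j\le\varphi(N_+\cup N_0),
\]
and fix reports with peak $j$ for $N_0$. The corresponding \textbf{cell} consists of all profiles with these reports in which the members of $N_-$ have peaks at most $j$ and the members of $N_+$ have peaks at least $j$. By \eqref{eq:median}, the median is $j$ throughout the cell. Every profile with median $j$ has a cell of its own, obtained by sorting the agents according to whether their peaks are below, at or above $j$.

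By Proposition~\ref{prop:default}(ii), Lemma~\ref{lem:one} applies to each cell. So $f$ takes at most one value $C\ne T_j$ on the cell. We call $C$ the \emph{compromise} of the cell, and say that agent $i$ \emph{approves} it if $C\succ_iT_j$. It remains to determine which cells can have a compromise and how different cells are related.

\begin{lemma}[Compromise occurs only at a phantom]\label{lem:phantom}
If $\mu(\omega)=j$ and $f(\omega)\ne T_j$, then $0<j<k$ and $\varphi(N_{>j})=\varphi(N_{\ge j})=j$.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:default}(i) gives $0<j<k$. In (A) and (S), no agent has peak $j$, so \eqref{eq:median} gives the result. In (D), by reflection it is enough to rule out $\varphi(N_{\ge j})>j$. Suppose that this inequality holds, and let $N_-,N_0,N_+$ be the groups with peaks below, at and above $j$.

Switch the members of $N_0$ to $u_{j+1}$, one at a time, and call the resulting profile $\omega'$. The outcome cannot become $T_j$, which is the best outcome of the agent who switches. So $A'=f(\omega')$ is the compromise of the cell of $\omega'$, and it straddles $j$.

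Next switch $N_0$ to $v_{j+1}$, obtaining $\omega''$. Its median is $j+1$, by \eqref{eq:median}. The outcome $A''=f(\omega'')$ equals $A'$ or arises from it by replacing $a_{j+1}$ with $b_{j+1}$. Hence $A'\unrhd_LA''$. Also, $A''$ omits one of the last $j$ sites, as $A'$ does, so $A''\notin\{T_j,T_{j+1}\}$. It follows that $j+1<k$ and that $A''$ is the compromise of the cell of $\omega''$, which straddles $j+1$.

By Lemma~\ref{lem:span}(ii), some left type has $T_j\succ A'\succeq A''\succ T_{j+1}$. Give this type to all of $N_-$ in both profiles. In $\omega''$ these agents now approve $A''$, so the outcome remains $A''$. In $\omega'$ none of them approves $A'$, so the outcome becomes $T_j$. Lemma~\ref{lem:adjacent}(ii) then gives $A''\in\{T_j,T_{j+1}\}$, a contradiction.
\end{proof}

For a coalition $S$ with $0<\varphi(S)<k$, let $Q_S$ be the cell with $j=\varphi(S)$, $N_+=S$ and $N_0=\emptyset$. If $Q_S$ has a compromise, denote it by $C_S$ and its committee by $\mathcal V_S$. By Lemma~\ref{lem:phantom}, these cells contain every profile at which $f$ departs from the default.

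\begin{lemma}[Neighboring coalitions]\label{lem:neighbor}
Suppose that $C=C_S$ exists. Let $j=\varphi(S)$, and let $S'$ arise from $S$ by adding or removing one agent $i$.
\begin{enumerate}[label=(\roman*)]
\item If $\varphi(S')=j$, then $C_{S'}=C$ and $\mathcal V_{S'}=\mathcal V_S$.
\item If $\varphi(S')\ne j$, then $C$ does not straddle $\varphi(S')$, and $i$ belongs to every coalition in $\mathcal V_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
By reflection, assume that $S'=S\setminus\{i\}$. Let $t=\varphi(S')\le j$, and write $C'=C_{S'}$ if it exists. Throughout, the agents outside $S$ report left types and those in $S'$ report right types. A right type of agent $i$ then yields $T_j$ or $C$, and a left type yields $T_t$ or $C'$. If all the other agents prefer $C$ to $T_j$, agent $i$ can obtain $C$.

We use the following observation twice.
\begin{quote}
$(*)$ If $C'$ does not exist, or if $C\unrhd_LC'$ fails, the other agents have reports at which they all prefer $C$ to $T_j$ and every left type of $i$ yields $T_t$.
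\end{quote}
This is immediate if $C'$ does not exist. Otherwise $C'$ straddles $t$ and $C$ straddles $j$, so by Lemma~\ref{lem:span}(ii) some right type has $C\succ T_j\succeq T_t\succ C'$. When all of $S'$ report this type, they block $C'$. The agents outside $S$ report any left types that prefer $C$ to $T_j$.

\emph{Step 1: if $C$ straddles $t$, then $C'$ exists and equals $C$.} Suppose not. If $C'$ exists and $C\rhd_LC'$, some left type ranks $C$ above both $T_t$ and $C'$. When the others prefer $C$ to $T_j$, agent $i$ with this type can manipulate. In the remaining cases $(*)$ applies, and agent $i$ can manipulate if she has a left type with $C\succ T_t$.

\emph{Step 2: proof of (i).} Step~1 gives $C'=C$. For fixed reports of the others, the left and right types of $i$ yield outcomes in $\{T_j,C\}$. By Lemma~\ref{lem:basic}(ii), only her approval matters. Left and right types realize every pattern of approvals, so $\mathcal V_{S'}=\mathcal V_S$.

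\emph{Step 3: if $t<j$, then $C$ does not straddle $t$.} Suppose it does, so that $C'=C$. Let $\lambda$ be a left type and $\rho$ a right type that both rank $C$ above $T_t$ and $T_j$. By strategy-proofness, agent $i$ obtains $C$ with $\lambda$ if and only if she obtains it with $\rho$.

Let $S'$ report $\rho$, and let the agents outside $S$ report $T_t\succ C\succ T_j$. When $i$ reports $\rho$, everyone prefers $C$ to $T_j$, and $C$ is chosen. So $C$ is also chosen when she reports $\lambda$. Now let the agents outside $S$ report $T_t\succ T_j\succ C$. No comparison of $C$ with $T_t$ has changed, so $\lambda$ still yields $C$, and hence so does $\rho$. But no agent outside $S$ now prefers $C$ to $T_j$, contrary to Lemma~\ref{lem:one}.

\emph{Step 4: if $t<j$, then $i$ has a veto.} Suppose that $N\setminus\{i\}\in\mathcal V_S$. In (D), let the others approve $C$, and let $i$ report a type with peak $j$. The outcome is $C$, while $\varphi(N_{>j})=t<j$. This contradicts Lemma~\ref{lem:phantom}.

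In (A) and (S), Step~3 gives $t\le\alpha(C)$. If $C'$ exists, then $\alpha(C')<t\le\alpha(C)$, so $C\unrhd_LC'$ fails. Choose the other reports as in $(*)$, and give $i$ the type $V$ of Section~\ref{sec:default}, which ranks the whole chain first. The profile lies in $Q_S$, so the outcome is $C$. She prefers $T_t$ and can obtain it, a contradiction.
\end{proof}

With distinct sites, efficiency also limits the shape of a compromise.

\begin{lemma}[Only the innermost facilities move]\label{lem:local}
In (D), if $C=C_S$ exists and $j=\varphi(S)$, then $C$ has span $(j-1,j+1)$.
\end{lemma}

\begin{proof}
By reflection, it is enough to rule out $\beta(C)\ge j+2$. In that case $C$ omits a site $y<x_{k-j}$. Let $z$ be the first site of $C$ to the right of $y$. Since $C$ meets the gap of $T_j$, the site $z$ exists and $z\le x_{m-j}$. Let $P$ rank the sites to the right of $z$ first, from right to left, followed by $x_1,x_2,\ldots,z$. This order is single-dipped, and its extensions have peak at least $j$.

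The interval $[y,z]$ is a lower contour set of $P$. It contains one site of $C$, and it contains at least two sites of $T_j$, namely $y$ and its right neighbor. So $T_j$ does not dominate $C$ under $P$, and some extension of $P$ approves $C$. Give that extension to $S$, and give approving left types to the other agents. The outcome is $C$. Yet replacing $z$ by $y$ is an improvement under both $P$ and $L$, contrary to dominance efficiency.
\end{proof}

We can now define the rules. Call two coalitions \emph{neighbors} if they differ by one agent. A \textbf{plateau} of level $j$ is a connected component of $\{S:\varphi(S)=j\}$ under this relation. Agent $i$ is \textbf{pivotal} for a plateau $K$ if adding or removing $i$ takes some member of $K$ out of $K$.

\begin{definition}[Median rule with compromises]\label{def:rule}
Take a phantom function $\varphi$. To each of some plateaus $K$, possibly none, attach an outcome $C_K$ and a committee $\mathcal V_K$ that satisfy the following conditions, where $j$ is the level of $K$.
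\begin{enumerate}[label=(C\arabic*)]
\item \textbf{Straddling:} $C_K$ straddles $j$. In (D), its span is $(j-1,j+1)$.
\item \textbf{Separation:} $C_K$ does not straddle $\varphi(S')$ for any $S'\notin K$ with a neighbor in $K$.
\item \textbf{Veto:} every coalition in $\mathcal V_K$ contains every agent who is pivotal for $K$.
\end{enumerate}
The \textbf{median rule with compromises} is defined as follows. At a profile with median $j$, it selects $C_K$ if $N_{>j}$ belongs to a plateau $K$ of level $j$ that has a compromise, and $\{i:C_K\succ_iT_j\}\in\mathcal V_K$. Otherwise it selects $T_j$.
\end{definition}

In (A), the default is voting by committees: it contains $x_m$ when $\varphi(S)\ge1$ and $x_1$ when $\varphi(S)\le1$, where $S$ is the set of agents whose best site is $x_m$. The possible compromises are the interior singletons, the pairs of interior sites, and all sets with at least three elements. In (D), a compromise moves the innermost facility of each block into the gap. In both of these environments, (C2) follows from (C1).

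\begin{example}\label{ex:rules}
\emph{(a) Arbitrary sets.} Let $n=5$ and $\varphi(S)=|S\cap\{1,2\}|$, so that the default consists of the best sites of agents $1$ and $2$. There are two plateaus of level $1$, one for each way in which these agents can disagree, and only agents $1$ and $2$ are pivotal. Attach $\{x_2\}$ to one plateau and $X$ to the other. On each, adopt the compromise when agents $1$ and $2$ and a majority of the other three approve it.

\emph{(b) Shared sites.} Let $n=k=3$ and $\varphi(S)=|S|$, so that each agent places one facility at her preferred end. At level $1$, conditions (C1) and (C2) require the span $(0,2)$. A compromise must leave one facility at $x_1$ and move the other two to interior sites. Placing all three at $x_2$ satisfies (C1) but violates (C2).
\end{example}

\begin{theorem}[Characterization]\label{thm:main}
Let agents report arbitrary responsive extensions of single-dipped preferences.
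\begin{enumerate}[label=(\roman*)]
\item For arbitrary sets and for shared sites, a rule is unanimous and strategy-proof if and only if it is a median rule with compromises.
\item For distinct sites, a rule is dominance efficient and strategy-proof if and only if it is a median rule with compromises.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity.} By Lemma~\ref{lem:neighbor}(i), either no coalition in a plateau $K$ has a compromise, or all have the same compromise $C_K$ and the same committee $\mathcal V_K$. Lemmas~\ref{lem:one} and~\ref{lem:local} give (C1), and Lemma~\ref{lem:neighbor}(ii) gives (C2) and (C3). Let $\mu(\omega)=j$. If $0<j<k$ and $\varphi(N_{>j})=j$, then $\omega\in Q_{N_{>j}}$, and $f(\omega)$ is as in Definition~\ref{def:rule} by Lemma~\ref{lem:one}. Otherwise $f(\omega)=T_j$ by Lemma~\ref{lem:phantom}.

For the converse, let $f$ be a median rule with compromises.

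\emph{Unanimity.} If all peaks equal $j$, the median is $j$ and $N_{>j}=\emptyset$. The plateau of $\emptyset$ has level $0$, so it has no compromise. Hence the outcome is $T_j$.

\emph{Strategy-proofness.} Fix agent $i$ and the other reports. Let $M_t=\{h\ne i:p_h\ge t\}$, and put
\[
\underline\mu=\max\{t:\varphi(M_t)\ge t\},\qquad
\overline\mu=\max\{t:\varphi(M_t\cup\{i\})\ge t\}.
\]
The median is the point of $[\underline\mu,\overline\mu]$ nearest to the peak that $i$ reports. Let $j$ be the median and $B$ the outcome when she is truthful. By Lemma~\ref{lem:span}(i), $T_j$ is her best attainable default.

If $T_j\succ_iB$, then $B$ is a compromise adopted without her approval. By (C3), she is not pivotal for its plateau, so every report of hers yields $B$.

Assume then that $B\succeq_iT_j$. A profitable misreport must yield a compromise $C=C_K\succ_iB$, of some level $j'$. Let $S$ and $S'\in K$ be the values of $N_{>j'}$ under the truthful report and under the misreport. If $S\in K$, then $j=j'$ by \eqref{eq:median}. Since $i$ approves $C$, the truthful report also yields $C$, a contradiction. So $S\notin K$, and there are two cases.

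Suppose $S=S'\setminus\{i\}$, so that $p_i\le j'$. Let $Z$ be the set of other agents with peak $j'$. They do not approve $C$, so they are not pivotal for $K$. Hence $S'\cup Z\in K$, while its neighbor $S\cup Z$ is not in $K$. Monotonicity and (C2) give $\varphi(S\cup Z)\le\alpha(C)$. No type has its peak strictly between $\alpha(C)$ and $j'$: this follows from (C1) in (D), and from Lemma~\ref{lem:span}(i) in (A) and (S). Thus $S\cup Z=M_{\alpha(C)+1}$, and $\underline\mu\le\alpha(C)$. Since $p_i\le j'\le\overline\mu$, we have $j=\max\{p_i,\underline\mu\}$. So either $j=p_i$ or $p_i\le j\le\alpha(C)$.

Suppose $S=S'\cup\{i\}$, so that $p_i>j'$. In the same way, $S'=M_{\beta(C)}$ and $\varphi(S)\ge\beta(C)$, so $\overline\mu\ge\beta(C)$. Since $\underline\mu\le j'<p_i$, we have $j=\min\{p_i,\overline\mu\}$. So either $j=p_i$ or $\beta(C)\le j\le p_i$.

In both cases Lemma~\ref{lem:span}(i) gives $T_j\succeq_iC$, a contradiction.

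\emph{Dominance efficiency in (D).} Let the median be $j$. An agent with peak $p\le j$ prefers every site in the left block of $T_j$ to every site in its gap. Indeed, this block lies in the left block of $T_p$, and each gap site lies either further right in the left block of $T_p$ or outside $T_p$. The sites that she prefers to all gap sites form an upper contour set contained in $T_j$, and improvements never remove them. So any outcome that dominates $T_j$ for her contains the left block. The reflected statement holds for peaks $p\ge j$. Some agent has peak at most $j$ and some agent has peak at least $j$, so no outcome dominates $T_j$ for everyone.

Now let a compromise $C=C_K$ be chosen. It replaces $a=x_{k-j}$ and $b=x_{m-j+1}$ by two gap sites $c<d$. Since $K$ contains $N_{>j}$ but neither $\emptyset$ nor $N$, there are pivotal agents both inside and outside $N_{>j}$, and they approve $C$. Let $P$ be the preference of one with peak at most $j$. She prefers $a$ to both $c$ and $d$, and $T_j$ does not dominate $C$ for her, so $dPb$. Her dip is therefore to the right of $d$, and she prefers $d$ to every site $y$ with $d<y\le b$. For $y\le d$, her upper contour set at $y$ thus consists of $[x_1,y]$ and possibly some sites to the right of $b$, which all belong to $C$.

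If $B$ dominated $C$ for everyone, this agent and her counterpart in $N_{>j}$ would give
\begin{align*}
|B\cap[x_1,y]|&\ge|C\cap[x_1,y]|\quad\text{for all }y\le d,\\
|B\cap[y,x_m]|&\ge|C\cap[y,x_m]|\quad\text{for all }y\ge c.
\end{align*}
Then $B$ contains every site to the left of $a$ and every site to the right of $b$. Since $|B|=|C|$, the first inequality is an equality for all $y$ from the left neighbor of $c$ up to $d$. So $B$ also contains $c$ and $d$. Hence $B=C$, a contradiction.
\end{proof}

\begin{corollary}[Anonymous rules]\label{cor:anon}
The anonymous rules in Theorem~\ref{thm:main} are exactly the following. Choose phantoms $\varphi_1\le\cdots\le\varphi_{n-1}$ in $\{0,\ldots,k\}$. For some phantom values $j$, possibly none, choose an outcome $C_j$ that satisfies (C1) and straddles no other phantom value. At each profile, compute
\[
j=\operatorname{med}(p_1,\ldots,p_n,\varphi_1,\ldots,\varphi_{n-1}).
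\]
Select $C_j$ if it is defined and every agent prefers it to $T_j$, and select $T_j$ otherwise. In particular, an anonymous, unanimous and strategy-proof rule for arbitrary sets has at most four outcomes.
\end{corollary}

\begin{proof}
If $f$ is anonymous, the constructions of $\varphi(S)$ and $C_S$ show that they depend only on $|S|$. Write $\varphi(S)=\varphi_{|S|}$. The coalitions of a level $0<j<k$ are those whose sizes lie in an interval. If this interval is a single size, each coalition is its own plateau. If it contains several sizes, the coalitions form one plateau. Either way, the level has at most one compromise and every agent is pivotal, so (C3) requires unanimous approval. Since the phantoms are ordered, (C2) says that no other phantom value is straddled.

The displayed median is at least $t$ exactly when $\varphi(N_{\ge t})\ge t$, so it equals $\mu$. If everyone prefers $C_j$ to $T_j$, no peak equals $j$, and $\varphi(N_{>j})=j$ follows from \eqref{eq:median}. The stated rule therefore agrees with Definition~\ref{def:rule}. Conversely, every such rule is anonymous.
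\end{proof}

\begin{remark}[Top-selection]\label{rem:top}
A left or right type can approve or reject a compromise without any change in the underlying ranking of sites. So a rule in Theorem~\ref{thm:main} depends only on the rankings of sites exactly when it has no compromise. In (A), these are also the rules that satisfy top-selection, and they are the rules of \citet{basu2026}.

The endpoint restriction fails in their formulation too. Fix one responsive extension for each preference, such that the extensions of $L$ and $R$ rank $\{x_2\}$ above $\{x_1,x_m\}$. Apply an anonymous rule with compromise $\{x_2\}$ to these extensions. The resulting rule on rankings of sites is anonymous and unanimous, and it sometimes selects $\{x_2\}$. It is strategy-proof under the fixed extensions, and hence under responsive dominance.
\end{remark}

\begin{remark}[Larger domains]
In (A) and (S), the proofs use only that every best site is an endpoint, and that the domain contains $L$, $R$ and the orders underlying $U$ and $V$. Theorem~\ref{thm:main}(i) therefore also holds for the responsive extensions of the endpoint-peaked domain of \citet{basu2026}.
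\end{remark}

\begin{example}[Unanimity does not suffice for distinct sites]\label{ex:unanimity}
Let $n=k=2$ and $m\ge4$. Agent $1$ picks her better site from $\{x_2,x_m\}$, and agent $2$ picks hers from $\{x_1,x_{m-1}\}$. This rule is unanimous and strategy-proof. If agent $1$ has a left type and agent $2$ a right type, it selects $\{x_2,x_{m-1}\}$, even when both prefer $T_1$. It is therefore not a median rule with compromises.
\end{example}

Since only one compromise can be offered at a time, a rule with an interior phantom usually leaves some joint gain unused.

\begin{proposition}[Pareto efficiency]\label{prop:pareto}
Consider (A), or (S) with $(m,k)\ne(3,2)$, or (D) with $k\le m-2$ and $(m,k)\ne(4,2)$. A rule is strategy-proof and Pareto efficient if and only if there is a committee $\mathcal W$ with $\emptyset\notin\mathcal W$ such that the rule always selects $T_j$ with
\[
j=\max_{S\in\mathcal W}\ \min_{i\in S}p_i.
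\]
In (A), such a rule always selects a single endpoint.
\end{proposition}

\begin{proof}
Under these assumptions, each $j$ with $0<j<k$ is straddled by at least two outcomes. In (A), take $\{x_2\}$ and $X$. In (S), take $k$ copies of $x_2$, and obtain a second outcome by changing one copy. Change it to $x_3$ if $m\ge4$. If $m=3$, then $k\ge3$, and we change it to $x_1$ if $j=1$ and to $x_m$ if $j\ge2$. In (D), moving one facility from each block into the gap gives $j(k-j)\binom{m-k}{2}\ge2$ outcomes.

Let $f$ be strategy-proof and Pareto efficient. It is dominance efficient, so Theorem~\ref{thm:main} applies. Suppose that $0<\varphi(S)=j<k$. Take $B$ that straddles $j$ and differs from $C_S$, if the latter exists. Give right types to $S$ and left types to the others, all with $B\succ T_j$. If $C_S$ exists, it fails to dominate $B$ under at least one of $L$ and $R$, and we let that side report $B\succ T_j\succ C_S$. The outcome is $T_j$, although everyone prefers $B$. So $\varphi$ takes only the values $0$ and $k$, there is no compromise, and the formula holds with $\mathcal W=\{S:\varphi(S)=k\}$.

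Conversely, such a rule is strategy-proof by Theorem~\ref{thm:main}. It is Pareto efficient because it selects some agent's best outcome.
\end{proof}

\begin{corollary}[Single-peaked elections]
Suppose that $s$ of the $m$ alternatives are to be elected, where $1\le s<m$, and that voters report arbitrary responsive extensions of single-peaked preferences. The strategy-proof and dominance efficient rules are exactly those that elect the complement of the outcome of a median rule with compromises in (D), with $k=m-s$. If $s\ge2$ and $(m,s)\ne(4,2)$, the strategy-proof and Pareto efficient rules are exactly the complements of the max--min rules in Proposition~\ref{prop:pareto}.
\end{corollary}

\begin{proof}
Single-peaked orders are the reverses of single-dipped orders. Taking complements turns the improvements under an order into the improvements under its reverse, and so it preserves all the axioms.
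\end{proof}

For $s=1$, no outcome straddles any index, and we recover the generalized medians. For $s\ge2$, the elected set need not be an interval.

\begin{proposition}[Group-strategy-proofness]\label{prop:gsp}
Every anonymous median rule with compromises is group-strategy-proof. In (A), some median rules with compromises are not.
\end{proposition}

\begin{proof}
Let the rule be anonymous, with truthful median $j$ and truthful outcome $B$. A compromise needs everyone's approval, so $B\succeq_iT_j$ for all $i$. Suppose that a coalition gains by moving to the median $j'$ and the outcome $B'$.

If $j'=j$, then $B=T_j$ and $B'=C_j$. Some agent who prefers $T_j$ to $C_j$ must have changed her report, and she loses. If $j'>j$, some member of the coalition has peak at most $j$, since otherwise $N_{>j}$ could only shrink. She prefers $B'$ to $T_j$, so $\alpha(B')<j$ by Lemma~\ref{lem:span}(i). Thus $B'=C_{j'}$, and it straddles $j$. In (D) this contradicts (C1). In (A) and (S), $j$ is a phantom value, so it contradicts Corollary~\ref{cor:anon}. The case $j'<j$ follows by reflection.

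For the second statement, let $n=2$ and $\varphi(S)=|S|$. Attach $\{x_2\}$ to the plateau of $\{1\}$, and attach nothing to the plateau of $\{2\}$. Let agent $1$ have a left type and agent $2$ a right type, both with $\{x_2\}\succ\{x_1,x_m\}$. Truthful reports give $\{x_1,x_m\}$, and exchanging the two reports gives $\{x_2\}$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

When agents report responsive rankings of arbitrary sets, unanimity and strategy-proofness determine what can be put to a vote: the two endpoints, and at most one compromise on each plateau. Interior sites can be chosen, but only as part of a proposal fixed in advance and approved by every pivotal agent. Top-selection removes exactly these proposals. The same description holds for any number of facilities on shared sites and, under dominance efficiency, on distinct sites (Theorem~\ref{thm:main}).

Two problems remain. For distinct sites we have not characterized the rules that are only unanimous and strategy-proof, and Example~\ref{ex:unanimity} shows that this class is larger. Also, our necessity arguments use the freedom to rank outcomes in any way that dominance allows. The rules remain strategy-proof on smaller domains, such as additive preferences or a single fixed extension, and under the weaker requirement that no misreport yield a dominating outcome. Our results do not determine which further rules become available in those settings.

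\end{document}
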